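# Near-optimal sensing matrices for block-sparsity recovery and the computational cost of Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with $k$ non-zero blocks among $p$ blocks of length $n$ is observed through a fixed matrix in Gaussian noise. Tang and Nehorai derived computable bounds on the largest error in any block and proposed them as a basis for optimal sensing matrix design. Those bounds require on the order of $k^2n$ measurements. We solve the design problem up to logarithmic factors: $kn+k^2$ measurements are necessary and sufficient to estimate every block at the noise floor. A concatenated matrix attains this number with a decoder made of convex programs. Gaussian matrices attain it with an exponential-time decoder. For polynomial-time decoding of Gaussian measurements, we show that $kn+k^2\sqrt n$ measurements are sufficient and, under the bipartite planted clique conjecture, necessary. Under that conjecture, Gaussian matrices are therefore polynomially suboptimal for efficient recovery, and design removes the gap.

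**Keywords:** Block-sparsity recovery · Sensing matrix design · Minimax estimation · Statistical–computational gap

## 1 Introduction

Block-sparse signals appear in radar, sensor arrays, and multi-band sampling, where one physical source occupies a whole group of coefficients. Such a signal $x\in\mathbb R^{np}$ has $p$ blocks of length $n$, of which at most $k$ are non-zero. It is observed as

$$y=Ax+w,\qquad A\in\mathbb R^{m\times np},\quad w\sim\mathcal N(0,\sigma^2I_m). \tag{1}$$

For the Euclidean error, a Gaussian matrix with $O(k(n+\log p))$ rows is a satisfactory design, since it has the block restricted isometry property (RIP) [2]. The error is then of order $\sigma\sqrt{k(n+\log p)}$, but this guarantee allows all of it to fall on one block. Detection of weak sources depends on the block-$\ell_\infty$ error, the largest error in any single block. With normalized blocks, that error is at least of order $\sigma\sqrt{n+\log p}$. We call this level the *noise floor*.

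Tang and Nehorai [1] bounded the block-$\ell_\infty$ error of convex recovery algorithms by goodness measures $\omega_\diamond$, which they estimated through semidefinite programming. Their stated aim was optimal sensing matrix design. For every compressive matrix, however, these bounds are finite only when $m\gtrsim k^2n$ [3]. The usual bias bound for the de-biased group Lasso [4] reaches the noise floor under the same requirement. This leaves open how many measurements the best matrix needs, and whether any design improves substantially on a Gaussian one.

We answer both questions. First, we construct a matrix and a convex decoder that reach the noise floor with $kn+k^2$ measurements, up to logarithmic factors. No matrix does better with any decoder. Second, we find the exact order of the minimax error of a Gaussian matrix. Third, we show that efficient decoding of Gaussian measurements has a different threshold, $kn+k^2\sqrt n$. Only the lower bound in this last statement is conditional. For $n=k$, the bounds of [1] need about $k^3$ measurements, efficient Gaussian sensing needs about $k^{5/2}$, and our design needs about $k^2$.

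**Table 1.** Order of the number of measurements for noise-floor accuracy in the polynomial regime of Section 2, with $L=\log p$.

| Matrix | Decoder | Sufficient | Necessary |
|---|---|---|---|
| Best possible | Arbitrary | $kn+k^2L$ | $kn+k^2/L$ |
| Concatenated | Convex programs | $kn+k^2L$ | $kn+k^2/L$ |
| Gaussian | Arbitrary | $kn+k^2L$ | $kn+k^2L$ |
| Gaussian | Polynomial time | $kn+k^2\sqrt{nL}$ | $kn+k^2\sqrt n/L$ (conditional) |

Two earlier works are closest. For $n=1$, Chen, Li, Tian, and Zhu [5] show that $\ell_\infty$ recovery takes about $k\log p$ measurements when signal and noise are independent of the matrix, and about $k^2$ when both may depend on it. We work in their intermediate model, where only the signal may depend on the matrix. Collier and Dalalyan [6] estimate the sum of the blocks of a directly observed block-sparse vector. They find a factor $\sqrt n$ between the squared errors of an exhaustive estimator and an efficient one, and ask whether it can be avoided. Their problem has no sensing matrix. We show that the same obstacle is present inside Gaussian measurements and that a suitable matrix avoids it.

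The paper proceeds as follows. Section 2 fixes the model. Section 3 gives the design and the lower bound for all matrices. Sections 4 and 5 treat unrestricted and efficient decoding of Gaussian measurements. Section 6 concludes, and Section 7 contains the proofs.

## 2 Notations, Measurement Model, and Performance Criterion

We write $x_j$ and $A_j$ for the $j$th blocks of $x$ and $A$, and $x_S,A_S$ for the blocks indexed by $S$. Put $\|x\|_{\mathrm b1}=\sum_j\|x_j\|$ and $\|x\|_{\mathrm b\infty}=\max_j\|x_j\|$. An unmarked norm is Euclidean or spectral. The pseudoinverse is $A_S^+$, and $\Pi_S=A_SA_S^+$. Throughout,

$$2\le k\le p/2,\qquad L=\log p,\qquad t=n+L,$$

and $c,C$ are positive absolute constants that may change from line to line.

**Definition 1.** A decoder has *accuracy* $\varepsilon$ for $A$ if $\mathbb P(\|\hat x-x\|_{\mathrm b\infty}\le\varepsilon)\ge0.9$ in model (1) for every $k$-block-sparse $x$. The infimum of the accuracies of all decoders is $R(A,k)$.

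Decoders know $A$, $k$, and $\sigma$. Running times refer to real arithmetic with exact sampling, and convex programs are solved to negligible tolerance. The *polynomial regime* means that $p\to\infty$ and, for a fixed $\gamma>0$,

$$p^\gamma\le k\le p^{1/3},\qquad p^\gamma\le n\le m\le p^{1/\gamma}.$$

We use the block RIP constant and the block coherence,

$$\delta_s(A)=\max_{|S|\le s}\|A_S^\top A_S-I\|,\qquad \mu(A)=\max_{i,j}\|(A^\top A-I)_{ij}\|,$$

where $(\cdot)_{ij}$ denotes an $n\times n$ block. We also use two goodness measures from [1], with minima over $z\ne0$:

$$\omega_\diamond(Q,s)=\min_{\|z\|_{\mathrm b1}\le s\|z\|_{\mathrm b\infty}}\frac{\|Qz\|_\diamond}{\|z\|_{\mathrm b\infty}},\qquad \rho_s(A)=\min_{\|z\|_{\mathrm b1}^2\le s\|z\|^2}\frac{\|Az\|}{\|z\|}.$$

A *Gaussian matrix* has independent $\mathcal N(0,1/m)$ entries. The following estimates are standard; see Appendix 7.1.

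**Lemma 1.** Let $s$ be a positive integer and $m\ge Cst$. With probability at least $1-1/p$, a Gaussian matrix satisfies

$$\mu\le C\sqrt{t/m},\qquad \delta_{3s}\le1/12,\qquad \rho_s\ge1/2.$$

The same holds after each block $A_j$ is replaced by $A_j(A_j^\top A_j)^{-1/2}$.

## 3 Performance Bounds for Concatenated Sensing Matrices

In this section, we construct the matrix, bound its error, and show that it is nearly optimal. The construction combines the Reed–Solomon hashing of Kautz and Singleton [7] with error correction over the reals in the style of Candès and Tao [8]. It has three components.

1. A prime $q$ and distinct polynomials $f_1,\dots,f_p$ of degree less than $d$ over $\mathbb F_q$. These exist when $q^d\ge p$.
2. Matrices $V_a\in\mathbb R^{r\times n}$, $a\in\mathbb F_q$, and a number $\kappa>0$ such that
$$\sum_aV_a^\top V_a=I_n,\qquad \sum_a\|V_au\|\ge\kappa\sqrt q\,\|u\|\quad\text{for all }u\in\mathbb R^n. \tag{2}$$
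3. An inner matrix $\Phi=[\Phi_1,\dots,\Phi_p]\in\mathbb R^{M\times rp}$ with $\Phi_j^\top\Phi_j=I_r$.

The measurements form $q^2$ cells of length $M$:

$$y^{ab}=\sum_{j:\,f_j(a)=b}\Phi_jV_ax_j+w^{ab},\qquad (a,b)\in\mathbb F_q^2. \tag{3}$$

This defines a matrix $A$ with $q^2M$ rows and $A_j^\top A_j=I_n$.

The decoder runs the block-sparse Dantzig selector in each cell and then reassembles each block by robust regression:

$$\hat z^{ab}\in\arg\min\big\{\|z\|_{\mathrm b1}:\ \|\Phi^\top(y^{ab}-\Phi z)\|_{\mathrm b\infty}\le\eta\big\}, \tag{4}$$

$$\hat x_i\in\arg\min_{u\in\mathbb R^n}\ \sum_a\big\|\hat z_i^{\,a,f_i(a)}-V_au\big\|. \tag{5}$$

Both are second-order cone programs. Step (4) may fail completely in crowded cells, and step (5) corrects those failures. The resulting bound is deterministic and is proved in Appendix 7.2.

**Proposition 1.** Let $s=\lceil16kd/(\kappa^2q)\rceil$, and suppose that $\|\Phi^\top w^{ab}\|_{\mathrm b\infty}\le\eta$ in every cell. Then, for every $k$-block-sparse $x$,

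$$\|\hat x-x\|_{\mathrm b\infty}\le\frac{8\sqrt q\,\eta}{\kappa}\,\min\left\{\frac1{\omega_{\mathrm b\infty}(\Phi^\top\Phi,2s)},\ 1+\frac{4s\,\mu(\Phi)}{\rho_{4s}(\Phi)^2}\right\}.$$

The goodness measure now enters only through the inner matrix, at the reduced sparsity level $s$. It can be bounded below by the algorithm of [1], or directly by $1-2s\mu(\Phi)$. The bound is thus computable whenever $\kappa$ is known. The explicit subspaces of [9] give $1/\kappa=(qr)^{o(1)}$, while a random choice gives a constant $\kappa$.

Choosing the parameters gives our main design theorem, proved in Appendix 7.3.

**Theorem 1.** Let $q_0=\min\{k,t/L\}$ and $d=\lceil L/\log\max\{2,q_0\}\rceil$. For every $m\ge Cdkt$, a randomized polynomial-time construction yields a matrix $A\in\mathbb R^{m\times np}$ with $A_j^\top A_j=I_n$ for all $j$. With probability at least $1-2/p$, the decoder (4)–(5) has accuracy

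$$C\sigma\sqrt t\left(1+d\sqrt{\frac{kn+k^2L}{m}}\right)$$

for this matrix. In particular, $m=O(d^2(kn+k^2L))$ measurements reach the noise floor.

We always have $d=O(L)$, and $d$ is bounded in the polynomial regime. The next theorem, proved in Appendix 7.4, shows that the whole trade-off between accuracy and $m$ is optimal up to logarithmic factors.

**Theorem 2.** Let $A$ be any matrix with $\max_j\|A_j\|\le1$. Then $R(A,k)\ge c\sigma\sqrt t$, and $R(A,k)=\infty$ if $m<2kn$. If $m\le np/2$, then also

$$R(A,k)\ge c\sigma k\sqrt{\frac{n}{m\log k}}.$$

In the polynomial regime with $n\ge kL$, the optimal number of measurements is therefore $\Theta(kn)$. The proof of Theorem 2 hides one strong block behind many weak ones. It uses a Fourier construction of the kind developed for null estimation in [10, 11].

## 4 Probabilistic Behavior of Gaussian Sensing Matrices

In this section, we determine what a Gaussian matrix achieves when computation is free.

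**Theorem 3.** Let $A$ be Gaussian with $m\ge Ckt$. With probability at least $1-1/p$,

$$R(A,k)\le C\sigma\sqrt t\,\big(1+k\sqrt{L/m}\big).$$

In the polynomial regime, the reverse inequality holds with a constant $c$ and with probability tending to one.

The proof is in Appendix 7.6. In the polynomial regime, the convex decoder of Theorem 1 is thus as accurate, up to a constant, as any decoder of Gaussian measurements. The upper bound compares all pairs of supports, following [12, 13]. The lower bound rests on a simulation that we also use in Section 5.

Let $u\in\mathbb R^n$ be a random unit vector, and let $S$ be an independent uniform $(k-1)$-subset of $\{2,\dots,p\}$. The *planted direction model* consists of the vectors

$$Y_j=\lambda\mathbf 1\{j\in S\}\,u+W_j,\qquad j=2,\dots,p, \tag{6}$$

where the $W_j\sim\mathcal N(0,I_n)$ are independent.

**Proposition 2.** Assume the polynomial regime, $m\ge kn$, $0<\lambda\le n^{1/4}$, and $\sigma=1$. There are a number $\theta\ge c\lambda k\sqrt{n/m}$ and a randomized polynomial-time map $Y\mapsto(A,y,\Gamma)$, with $\Gamma\in\mathbb R^{n\times n}$, whose output is, jointly with $u$, within $o(1)$ in total variation of a model with these properties:

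1. $y=Ax+w$, where $x$ is $k$-block-sparse and $w\sim\mathcal N(0,I_m)$ is independent of $(A,\Gamma,x,u)$.
2. The law of $A$ is within $o(1)$ in total variation of that of a Gaussian matrix.
3. With probability $1-o(1)$, $\|\Gamma\|\le2$ and $\|\Gamma x_1+\theta u\|\le\theta k^{-1/4}$.

Consequently, $\|\hat x_1-x_1\|\le\varepsilon$ implies, on the event in property 3,

$$\|-\Gamma\hat x_1/\theta-u\|\le2\varepsilon/\theta+k^{-1/4}. \tag{7}$$

The proof, in Appendix 7.5, adds a sparse perturbation to the covariance of the rows of $A$. Such perturbations are familiar from lower bounds for regression with unknown design covariance [14]. Here the perturbation is produced efficiently from $Y$, and it is statistically invisible in $A$ alone.

## 5 Polynomial-Time Recovery and Its Limits

In this section, we give an efficient decoder for Gaussian measurements and a nearly matching conditional lower bound.

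### 5.1 An Algorithm for Gaussian Matrices

For a set $T$ of $k$ blocks, define the linear map

$$N_T=A_T^++A^\top(I-\Pi_T),$$

where $A_T^+$ is padded with zero rows outside $T$. Give block $j$ the score

$$\chi_j(T)=\|(N_Ty)_j\|^2-\sigma^2\|(N_T)_j\|_F^2,$$

where $(N_T)_j$ is the $j$th block of rows. Starting from any $T$, repeatedly replace $T$ by the $k$ blocks of highest score. After $\lceil C\log(m+\|y\|/\sigma)\rceil$ iterations, output $N_Ty$.

This is hard thresholding pursuit [15] with centered scores. As in [6], centering lowers the detectable block norm from about $\sigma n^{1/2}$ to about $\sigma n^{1/4}$. Appendix 7.7 proves the following.

**Theorem 4.** Let $A$ be Gaussian with $m\ge Ckt$. With probability at least $1-1/p$, this decoder has accuracy

$$C\sigma\sqrt t\,\big(1+k(tL)^{1/4}/\sqrt m\big).$$

### 5.2 A Computational Lower Bound

We use the following form of the bipartite planted clique conjecture; see [16, Conjecture 2.3].

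**Conjecture 1.** Let $N$ and $n$ be polynomially related, $K=o(\sqrt N)$, and $\ell=o(\sqrt n)$. No randomized polynomial-time algorithm distinguishes, with advantage bounded away from zero, a uniformly random $N\times n$ binary matrix from one in which a uniformly random $K\times\ell$ submatrix has been set to one.

**Theorem 5.** Assume Conjecture 1, the polynomial regime, and $m\ge kn$. No randomized polynomial-time algorithm with input $(A,y)$ has accuracy

$$o\!\left(\frac{\sigma k\,n^{3/4}}{\sqrt{mL}}\right)$$

for all matrices in a set of Gaussian measure at least $1/2$.

The proof is in Appendix 7.8. In particular, efficient decoders cannot reach the noise floor from $m=o(k^2\sqrt n/L)$ Gaussian measurements.

### 5.3 Repeated Snapshots

The hardness cannot be read off from the block RIP or the coherence. Consider $A=\Phi\otimes I_n$, the sensor array model in which one matrix $\Phi\in\mathbb R^{M\times p}$ is applied to each of $n$ snapshots. When $\Phi$ has independent uniformly random unit columns, $A$ obeys the bounds of Lemma 1 with $nL$ in place of $t$. Yet it can be decoded efficiently at the smaller threshold, as shown in Appendix 7.9.

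**Theorem 6.** Let $m=Mn\ge C(kn+k^2)L^2\log^4(2n)$. With probability at least $1-1/p$, a polynomial-time decoder has accuracy $C\sigma\sqrt t$ for $\Phi\otimes I_n$.

## 6 Conclusions

Up to logarithmic factors, noise-floor recovery of every block takes $kn+k^2$ measurements, and a designed matrix attains this with convex decoding. Gaussian measurements contain enough information to do the same. Under Conjecture 1, extracting it efficiently costs an additional factor of about $\sqrt n$ in the $k^2$ term.

Two questions remain. For $n\ll k$, the optimal design lies between $k^2/L$ and $k^2L$ measurements in the polynomial regime, and we have not determined the logarithmic factor. We also do not know whether Theorem 5 follows from the ordinary planted clique conjecture.

## 7 Appendix: Proofs

By scaling, we take $\sigma=1$.

### 7.1 Proof of Lemma 1

For $b\le m$, the singular values of an $m\times b$ Gaussian matrix lie within $(\sqrt b+a)/\sqrt m$ of one, except with probability $2e^{-a^2/2}$ [17]. Take $b=ln$ and $a^2=8lL$, and sum over all sets of $l$ blocks and all $l\le m/t$. With probability at least $1-1/p$, we obtain $\delta_l\le C\sqrt{lt/m}$ for all such $l$.

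Orthonormalization multiplies each block by a matrix within $C\sqrt{t/m}$ of the identity, so it preserves these bounds up to a constant. Also $\mu\le\delta_2$.

Finally, let $\|z\|_{\mathrm b1}\le\sqrt s\|z\|$. Split $z$ into pieces of $s$ blocks in decreasing order of block norm. The norms of the pieces sum to at most $\|z\|+\|z\|_{\mathrm b1}/\sqrt s\le2\|z\|$. Hence $|\|Az\|^2-\|z\|^2|\le4\delta_{2s}\|z\|^2\le\|z\|^2/3$. ∎

### 7.2 Proof of Proposition 1

Let $E$ denote the minimum in the statement. Equation (3) reads $y^{ab}=\Phi z^{ab}+w^{ab}$, with $z^{ab}_j=\mathbf 1\{f_j(a)=b\}V_ax_j$.

Suppose that $z^{ab}$ has block support $J$ with $|J|\le s$, and put $h=\hat z^{ab}-z^{ab}$. Since $z^{ab}$ is feasible in (4),

$$\|\Phi^\top\Phi h\|_{\mathrm b\infty}\le2\eta,\qquad \|h\|_{\mathrm b1}\le2\|h_J\|_{\mathrm b1}\le\min\{2s\|h\|_{\mathrm b\infty},\,2\sqrt s\|h\|\}.$$

As in [1], this gives $\|h\|_{\mathrm b\infty}\le2\eta/\omega_{\mathrm b\infty}(\Phi^\top\Phi,2s)$. It also gives

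$$\|h\|_{\mathrm b1}^2\le\frac{4s\|\Phi h\|^2}{\rho_{4s}^2}\le\frac{8s\eta\|h\|_{\mathrm b1}}{\rho_{4s}^2},\qquad \|h\|_{\mathrm b\infty}\le2\eta+\mu(\Phi)\|h\|_{\mathrm b1}.$$

Therefore $\|h\|_{\mathrm b\infty}\le2\eta E$ in every such cell.

Fix $i$. Call $a$ *bad* if at least $s$ non-zero blocks $j\ne i$ satisfy $f_j(a)=f_i(a)$. Two distinct polynomials agree at fewer than $d$ points, so at most $kd/s\le\kappa^2q/16$ values of $a$ are bad. For every other $a$, the cell $(a,f_i(a))$ has at most $s$ non-zero blocks. For those $a$, the vector $e_a=\hat z_i^{\,a,f_i(a)}-V_ax_i$ has norm at most $2\eta E$.

Put $v=\hat x_i-x_i$. Optimality in (5) gives $\sum_a\|e_a-V_av\|\le\sum_a\|e_a\|$. By the triangle inequality,

$$\sum_a\|V_av\|-2\sum_{a\text{ bad}}\|V_av\|\le2\sum_{a\text{ not bad}}\|e_a\|\le4q\eta E.$$

By (2) and Cauchy–Schwarz, the left side is at least $\kappa\sqrt q\|v\|/2$. Hence $\|v\|\le8\sqrt q\,\eta E/\kappa$. ∎

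### 7.3 Proof of Theorem 1

Choose a prime $q\in(q_0,2q_0]$, so that $q^d\ge p$. Set $r=\lceil2t/q\rceil$. Then

$$r\ge L,\qquad 2t\le qr\le Ct,\qquad k^2r\le C(kn+k^2L).$$

We use Kashin's theorem in its probabilistic form [18]. There is an absolute $\kappa>0$ such that, for $N\ge2n$, a uniformly random $n$-dimensional subspace of $\mathbb R^N$ satisfies $\|v\|_1\ge\kappa\sqrt N\|v\|$ for all its vectors, with probability at least $1-2^{-N}$. Take $N=qr$, so that $2^{-N}\le1/p$. Cut an isometry onto this subspace into $q$ pieces $V_a$ of $r$ rows each. Since $\|V_au\|\ge\|V_au\|_1/\sqrt r$, condition (2) holds.

Because $q\le2k$, the number $s$ in Proposition 1 is at most $Ckd/q$. Thus $q^2sr\le Cdkt$. Put $M=\lfloor m/q^2\rfloor$ and leave any remaining rows zero. The hypothesis on $m$ makes $M$ a sufficiently large multiple of $s(r+L)$. Lemma 1, with block length $r$, supplies $\Phi$ with orthonormal blocks, $\rho_{4s}(\Phi)\ge1/2$, and

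$$s\mu(\Phi)\le C\frac{kd}{q}\sqrt{\frac rM}\le Ckd\sqrt{\frac rm}.$$

Each vector $\Phi_j^\top w^{ab}$ is standard Gaussian in $\mathbb R^r$, and there are $q^2p\le p^3$ of them. Since $r\ge L$, all have norm at most $\eta=C\sqrt r$ with probability at least $0.9$. Proposition 1 now gives the claim. ∎

### 7.4 Proof of Theorem 2

Restricting $x$ to one known block gives a problem at least as hard as estimating an $n$-dimensional Gaussian mean, so $R\ge c\sqrt n$. Fano's inequality for $p$ signals of norm $c\sqrt L$, one in each block, gives $R\ge c\sqrt L$ for large $p$. Together these give $R\ge c\sqrt t$. If $m<2kn$, the kernel contains a non-zero $2k$-block-sparse vector, so $R=\infty$.

Now let $m\le np/2$.

*A kernel vector.* Let $P$ be the orthogonal projector onto $\ker A$. Some coordinate vector $e$, lying in block $i$ say, has $a=\langle e,Pe\rangle\ge1-m/(np)\ge1/2$. The vector $z=Pe$ satisfies $\|z\|^2=a$ and $\|z_i\|\ge a$. Therefore

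$$\sum_{j\ne i}\|z_j\|\le\sqrt{pa(1-a)}\le\sqrt{2m/n}\,\|z_i\|. \tag{8}$$

This also shows that $\omega_\diamond(Q,2k)=0$, for $Q=A$ or $A^\top A$, unless $2k<1+\sqrt{2m/n}$.

*A scalar construction.* We claim that for $b>0$ and $\Omega\ge1$ there are random variables $\xi,\xi'$, each non-zero with probability at most $C\Omega b$, such that

$$\mathrm{TV}(\xi+g,\ \xi'-b+g)\le Cb\,e^{-\Omega^2/4} \tag{9}$$

for an independent $g\sim\mathcal N(0,1)$.

Fix a real Schwartz function $F$ whose Fourier transform equals one on $[-1,1]$, and put $F_\Omega(v)=\Omega F(\Omega v)$. Let $D=\delta_0-\delta_{-b}$ be a difference of point masses, and let $f=D*F_\Omega$. Then $\int f=0$ and $\|f\|_1\le b\Omega\|F'\|_1$. Write $f=f_+-f_-$ and $\beta=\int f_+=\int f_-$. Define

$$\xi\sim\frac{\delta_0+f_-}{1+\beta},\qquad \xi'-b\sim\frac{\delta_{-b}+f_+}{1+\beta}.$$

These laws differ by $(D-D*F_\Omega)/(1+\beta)$. With $\varphi$ the standard normal density, the distance in (9) is therefore at most $b\|\psi\|_1$, where $\psi=\varphi'-F_\Omega*\varphi'$. The transform

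$$\hat\psi(v)=\mathrm iv\,e^{-v^2/2}\big(1-\hat F(v/\Omega)\big)$$

vanishes on $[-\Omega,\Omega]$. Cauchy–Schwarz and Plancherel give $\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le Ce^{-\Omega^2/4}$. This proves the claim.

*Two priors.* Let $\Omega=C\sqrt{\log k}$, and rescale $z$ so that $\|z_i\|=ck\sqrt{n/m}/\Omega$. By (8), the numbers $b_j=\|z_j\|$, $j\neq i$, sum to at most $2ck/\Omega$. For each $j\ne i$ with $b_j>0$, draw $\xi_j,\xi_j'$ as above with $b=b_j$, independently over $j$. Set

$$X_i=0,\quad X_i'=z_i,\qquad X_j=\xi_jz_j/b_j,\quad X_j'=\xi_j'z_j/b_j,$$

and set all other blocks to zero. For small $c$, Markov's inequality shows that each of $X,X'$ is $k$-block-sparse with probability at least $0.9$.

Put $a_j=A_jz_j/b_j$. Then $AX=\sum_j\xi_ja_j$, and $Az=0$ gives $AX'=\sum_j(\xi_j'-b_j)a_j$. Since $\|a_j\|\le1$, the noise can be represented as $ga_j$ plus an independent vector. Replacing the summands one at a time and applying (9) yields

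$$\mathrm{TV}(AX+w,\ AX'+w)\le Cke^{-\Omega^2/4}\le0.1.$$

A decoder of accuracy less than $\|z_i\|/2$ would distinguish these two laws with error at most $0.2$ under each. That requires distance at least $0.6$, a contradiction. ∎

### 7.5 Proof of Proposition 2

For independent copies $S,S'$, Hoeffding's comparison of hypergeometric and binomial variables gives

$$\mathbb E\,e^{a|S\cap S'|}\le\exp\!\big(k^2(e^a-1)/(p-1)\big),\qquad a\ge0. \tag{10}$$

*The map.* Draw a Gaussian block $A_1$ and factor it as $A_1=O\binom{\Gamma}{0}$, with $O\in\mathbb R^{m\times m}$ orthogonal. Draw $B=[B_2,\dots,B_p]$, with $n\times n$ blocks and independent $\mathcal N(0,1/m)$ entries. Take polar decompositions $B_j=P_jU_j$, where $P_j=(B_jB_j^\top)^{1/2}$.

Stack the vectors $U_j^\top Y_j$ into $\tilde Y=\xi+\tilde W$. Here $\xi_j=\lambda\mathbf 1\{j\in S\}U_j^\top u$, and $\tilde W$ is standard Gaussian and independent of $(B,S,u)$. Set

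$$\alpha=\frac1{2\sqrt m},\qquad \nu=\frac1{1+\alpha^2\lambda^2(k-1)}=\frac1{1+\alpha^2\|\xi\|^2}\ \ge\ \frac45.$$

Draw $g\sim\mathcal N(0,I_{m-n})$ and a matrix $Z'$ of independent standard normal entries. Except with probability $e^{-cm}$, we have $\alpha\|g\|\le1$. In that case define

$$\sqrt m\,H=\alpha g\tilde Y^\top+(I-\alpha^2gg^\top)^{1/2}Z',$$

and otherwise define $H$ arbitrarily. With a fresh $w_0\sim\mathcal N(0,I_n)$, output $\Gamma$ and

$$A=O\begin{pmatrix}\Gamma&B\\0&H\end{pmatrix},\qquad y=O\begin{pmatrix}w_0\\ g/\sqrt\nu\end{pmatrix}.$$

Given $g$, the columns of $\alpha g\tilde W^\top+(I-\alpha^2gg^\top)^{1/2}Z'$ are independent standard Gaussian vectors. Up to $e^{-cm}$ in total variation, we may therefore work in the model

$$\sqrt m\,H=\alpha g\xi^\top+Z,$$

where $Z$ has standard normal entries and is independent of $(O,\Gamma,B,S,u,g,w_0)$.

*Property 1.* Condition on $(O,\Gamma,B,S,u)$, and let $h_a$ be row $a$ of $\sqrt mH$. The pairs $(g_a,h_a)$ are independent and jointly Gaussian. Given $h_a$, the variable $g_a$ has mean $\alpha\nu\langle\xi,h_a\rangle$ and variance $\nu$. Thus

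$$g/\sqrt\nu=Hx'+w',\qquad x'=\tfrac12\sqrt\nu\,\xi,$$

where $w'$ is standard Gaussian and independent of $H$ and the conditioning variables. Put $x_1=-\Gamma^{-1}Bx'$ and $x=(x_1,x')$. Then $x$ is $k$-block-sparse and $y-Ax=O\binom{w_0}{w'}$, as required.

*Property 2.* If $H$ were replaced by $Z/\sqrt m$, then $A$ would be exactly Gaussian. Condition on $(O,\Gamma,B,u)$. Given $S$, the rows $h_a$ are independent with law $\mathcal N(0,I+\alpha^2\xi\xi^\top)$. The Gaussian integral for the second moment of the likelihood ratio gives

$$1+\chi^2(\sqrt mH\,\|\,Z)=\mathbb E_{S,S'}\big(1-\alpha^4\lambda^4|S\cap S'|^2\big)^{-(m-n)/2}.$$

Since $\alpha^2\lambda^2k\le1/4$ and $k\lambda^4\le m$, the right side is at most

$$\mathbb E\exp\big(m\alpha^4\lambda^4k|S\cap S'|\big)\le\mathbb E\,e^{|S\cap S'|/16}.$$

This tends to one by (10), so the total variation distance tends to zero.

*Property 3.* Since $n/m\to0$, we have $\|\Gamma\|=\|A_1\|\le2$ with probability $1-o(1)$. Moreover,

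$$\Gamma x_1=-\tfrac12\sqrt\nu\,\lambda\sum_{j\in S}P_ju.$$

Rotation invariance gives $\mathbb EP_j=\bar\varsigma I$, where $\bar\varsigma$ is the mean of a uniformly chosen singular value $\varsigma$ of $B_j$. We have $\mathbb E\varsigma^2=n/m$ and $\mathbb E\varsigma^4=n(2n+1)/m^2$. Hölder's inequality then gives $\bar\varsigma\ge\sqrt{n/(3m)}$.

Set $\theta=\frac12\sqrt\nu\,\lambda(k-1)\bar\varsigma$. Independence of the $P_j$ gives $\mathbb E\|\Gamma x_1+\theta u\|^2\le3\theta^2/(k-1)$. Markov's inequality finishes the proof. ∎

### 7.6 Proof of Theorem 3

*Upper bound.* Assume the conclusions of Lemma 1 with $s=k$. Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^n$, with $|\mathcal U|\le5^n$. For a block $i$ and $u\in\mathcal U$, put $b=(I-A^\top A)(e_i\otimes u)$. Then $\|b\|_{\mathrm b\infty}\le\mu$ and

$$\langle u,x_i\rangle=\langle A_iu,Ax\rangle+\langle b,x\rangle.$$

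For sets $S,T$ of size $k$, let $v_{ST}=v_{TS}=(A_{S\cup T}^+)^\top b_{S\cup T}$. This vector has norm at most $2\mu\sqrt k$. It satisfies $\langle v_{ST},Ax\rangle=\langle b,x\rangle$ whenever $S$ or $T$ contains the block support of $x$. Estimate $\langle u,x_i\rangle$ by

$$\hat a_{iu}=\langle A_iu,y\rangle+\min_S\max_T\langle v_{ST},y\rangle.$$

Let $S_0$ be a $k$-set containing the block support. Taking $S=S_0$ for an upper bound and $T=S_0$ for a lower bound gives

$$|\hat a_{iu}-\langle u,x_i\rangle|\le|\langle A_iu,w\rangle|+\max_T|\langle v_{S_0T},w\rangle|.$$

By a union bound over $i,u,T$, with probability at least $0.9$ all these errors are at most

$$C\sqrt t+C\mu\sqrt{k(n+kL)}\le C\sqrt t\,\big(1+k\sqrt{L/m}\big).$$

Choose $\hat x_i$ to minimize $\max_{u\in\mathcal U}|\langle u,\hat x_i\rangle-\hat a_{iu}|$. Its error is at most four times this bound.

*Lower bound.* The term $\sqrt t$ follows from Theorem 2 after rescaling $A$ by a constant. For the other term, take $\lambda^2=L/4$ in (6), and let $u$ be uniform on the $n$ coordinate vectors. For each fixed $u$, the $\chi^2$ divergence of $Y$ from pure noise is

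$$\mathbb E\,e^{\lambda^2|S\cap S'|}-1\le\exp\big(k^2p^{1/4}/(p-1)\big)-1=o(1).$$

Hence no rule identifies $u$ from $Y$, or from $(A,y,\Gamma)$, with probability exceeding $1/n+o(1)$.

Let $\beta$ be the Gaussian probability that $R(A,k)<\theta/4$. For each such matrix, (7) shows that some decoder locates $u$ within $1/2+k^{-1/4}<1/\sqrt2$, which identifies it. By Proposition 2, the Bayes rule for $u$ therefore succeeds with probability at least $0.9\beta-o(1)$. It follows that $\beta\to0$. Finally, $\theta\ge ck\sqrt{nL/m}$, and $t\le2n$ for large $p$. ∎

### 7.7 Proof of Theorem 4

Assume the conclusions of Lemma 1 with $s=k$. Let $S$ be a $k$-set containing the block support. For a $k$-set $T$, write $N_Ty=v+\zeta$, with $v=N_TAx$ and $\zeta=N_Tw$. Direct calculation gives

$$v-x=(I-A^\top A)e,\qquad \zeta=A^\top w+(I-A^\top A)A_T^+w, \tag{11}$$

where $e=A_T^+Ax-x$ is supported on $S\cup T$. Since $\|Ae\|\le\|Ax_{T^c}\|$, the RIP gives $\|e\|\le2\|x_{T^c}\|$. Here $x_{T^c}$ is padded with zeros. For $|J|\le k$, it follows that

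$$\|(v-x)_J\|\le\delta_{3k}\|e\|\le\|x_{T^c}\|/6. \tag{12}$$

The matrix $(N_T)_J$ has at most $kn$ rows and norm at most $3$. Gaussian tail bounds and the Hanson–Wright inequality [19] show that, except with probability $4e^{-\tau}$,

$$|\langle v_J,\zeta_J\rangle|\le C\|v_J\|\sqrt\tau,\qquad \big|\|\zeta_J\|^2-\mathbb E\|\zeta_J\|^2\big|\le C(\sqrt{kn\tau}+\tau).$$

Take $\tau=CkL$ and a union bound over $T$ and $J$. With probability at least $0.98$, simultaneously for all such sets,

$$\Big|\sum_{j\in J}\chi_j(T)-\|v_J\|^2\Big|\le\tfrac12\|v_J\|^2+\Delta,\qquad \Delta=Ck\sqrt{tL}. \tag{13}$$

Let $T'$ be the next iterate. The scores on $S\setminus T'$ sum to at most those on $T'\setminus S$. By (13),

$$\|v_{S\setminus T'}\|^2\le3\|v_{T'\setminus S}\|^2+4\Delta.$$

Applying (12) to both sets gives

$$\|x_{(T')^c}\|\le\tfrac12\|x_{T^c}\|+2\sqrt\Delta.$$

With probability at least $0.98$, we have $\|x\|\le2\|y\|+C\sqrt m$. The prescribed number of iterations then ensures $\|x_{T^c}\|\le C\sqrt\Delta$. By (11),

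$$\|v-x\|_{\mathrm b\infty}\le\mu\sqrt{2k}\,\|e\|\le C\mu k(tL)^{1/4}.$$

Each block of rows of $(I-A^\top A)A_T^+$ has norm at most $2\mu\sqrt k$. A union bound over blocks and sets $T$ gives, with probability at least $0.98$,

$$\|\zeta\|_{\mathrm b\infty}\le C\sqrt t+C\mu\sqrt{k(n+kL)}.$$

Substituting $\mu\le C\sqrt{t/m}$ and using $m\ge Ckt$ proves the theorem. ∎

### 7.8 Proof of Theorem 5

Suppose that an algorithm has accuracy $\varepsilon=\beta kn^{3/4}/\sqrt{mL}$ with $\beta\to0$. We may enlarge $\beta$ so that $\beta\ge1/\log n$. Consider Conjecture 1 with

$$N=p-1,\qquad K=k-1,\qquad \ell=\lceil\beta\sqrt n\rceil.$$

We first convert bits to Gaussians by the method of Ma and Wu [20]. Let $\tau=c_\gamma/\sqrt L$, with $c_\gamma>0$ small. Let $\pi_1$ be the density of $\mathcal N(\tau,1)$ conditioned on $(-\infty,1/(3\tau)]$. The likelihood ratio of $\mathcal N(\tau,1)$ to $\mathcal N(0,1)$ is at most $e^{1/3}$ on this interval. Hence $\pi_1\le2\varphi$ for large $p$, and $\pi_0=2\varphi-\pi_1$ is a density.

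Replace each bit $b$ by an independent sample from $\pi_b$. A uniform bit becomes exactly $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(\tau,1)$ up to total variation $e^{-c/\tau^2}\le(np)^{-2}$. In the planted case, the result is therefore within $o(1)$ of model (6), with

$$u=\mathbf 1_T/\sqrt\ell,\qquad \lambda=\tau\sqrt\ell\le n^{1/4},$$

where $T$ is the planted set of columns.

Apply Proposition 2 and run the algorithm, stopping it at its time bound. Our choices give $\varepsilon/\theta=O(\sqrt\beta)\to0$. By Proposition 2 and (7), the vector $\hat u=-\Gamma\hat x_1/\theta$ satisfies $\|\hat u-u\|=o(1)$ with probability at least $0.45-o(1)$.

Let $\hat T$ index the $\ell$ largest coordinates of $-\Gamma\hat x_1$. Pair the elements of $T\setminus\hat T$ with those of $\hat T\setminus T$. Each pair contributes at least $1/(2\ell)$ to $\|\hat u-u\|^2$. Thus $|\hat T\setminus T|=o(\ell)$.

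Declare the input planted if at least $K$ rows of the original binary matrix each have at least $0.9\ell$ ones in $\hat T$. In the planted case, this happens with probability at least $0.45-o(1)$. In the uniform case, Hoeffding's inequality and a union bound over all submatrices bound its probability by

$$N^Kn^\ell e^{-0.32K\ell}=o(1),$$

because $\ell\gg\log N$ and $K\gg\log n$. This polynomial-time test contradicts Conjecture 1. ∎

### 7.9 Proof of Theorem 6

Write the model as $Y=\Phi X+W$, where the rows of $X\in\mathbb R^{p\times n}$ are the blocks of $x$. Projectors $\Pi_T$ and maps $N_T$ now refer to $\Phi$. Put $h=\lceil\log_2(2n)\rceil$ and $K=k(h+1)$. Lemma 1, with block length one, gives $\delta_{3K}(\Phi)\le1/12$ and $\mu\le C\sqrt{L/M}$.

Let $\Lambda=C(n+KL+\sqrt m)$. Gaussian norm bounds [17] and a union bound give, with probability at least $0.9$,

$$\max_{|T|\le K}\|\Pi_TW\|^2\le\Lambda,\qquad \|W^\top W-MI\|\le\Lambda,\qquad \max_i\|\Phi_i^\top W\|\le C\sqrt t.$$

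The rest of the argument is deterministic on this event.

*One round.* Let $U\in\mathbb R^{n\times r}$ have orthonormal columns, possibly depending on the data. Run the iteration of Section 5.1 on $YU$, without centering the scores. Since $(N_T)_J=(N_T)_J\Pi_{T\cup J}$, we have $\|\zeta_J\|_F^2\le9r\Lambda$. Thus (13) holds with $\Delta=27r\Lambda$. The contraction in Appendix 7.7 produces a $k$-set $T$ for which

$$F=(I-\Pi_T)\Phi XU\quad\text{satisfies}\quad\|F\|_F^2\le C_1r\Lambda,$$

where $C_1$ is absolute.

Let $Z=(I-\Pi_T)YU$, and let $S$ be the row support of $X$. For any vector $v$,

$$\|Zv\|^2=\|Fv\|^2+2\langle Fv,\Pi_{S\cup T}WUv\rangle+\|WUv\|^2-\|\Pi_TWUv\|^2.$$

Consequently,

$$\tfrac12F^\top F-4\Lambda I\ \preceq\ Z^\top Z-MI\ \preceq\ \tfrac32F^\top F+4\Lambda I.$$

Retain the span of the eigenvectors of $Z^\top Z-MI$ with eigenvalues above $(3C_1+4)\Lambda$. Unit vectors in this span satisfy $\|Fv\|^2>2C_1\Lambda$, so its dimension is less than $r/2$. On its orthogonal complement, $F$ has squared spectral norm at most $C\Lambda$.

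*Iteration.* Start with $U=I_n$ and repeat on the retained subspace. After at most $h$ rounds, nothing is retained. Let $T$ now be the union of the selected sets. The discarded subspaces form an orthogonal decomposition of $\mathbb R^n$, so

$$\|(I-\Pi_T)\Phi X\|^2\le Ch\Lambda.$$

Put $\tilde X=\Phi_T^+Y$. The matrix $\tilde X-X$ has at most $K$ non-zero rows, and the RIP gives $\|\tilde X-X\|^2\le Ch\Lambda$.

Output $\hat X=\tilde X+\Phi^\top(Y-\Phi\tilde X)$. Then

$$\hat X-X=\Phi^\top W+(I-\Phi^\top\Phi)(\tilde X-X).$$

Each row therefore has squared norm at most

$$Ct+C\mu^2Kh\Lambda\le Ct+C\,\frac{nLkh^2}{m}\big(n+khL+\sqrt m\big)\le Ct,$$

by the hypothesis on $m$. ∎
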